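# Logarithmically Many Projections Determine a Point Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question of discrete tomography is how many fixed projections are needed to recover every set of $n$ points. In the plane, Matoušek, Přívětivý and Škovroň placed this number between $\Omega(\log n)$ and $O(\log n\log\log n)$ in 2008. For one-dimensional projections of $\mathbb R^d$, the best bounds we know of are $\Omega(d\log n)$ and $O(dn)$.

We close both gaps. For all $1\le q<d$, the number of projections $\mathbb R^d\to\mathbb R^q$ required is $\Theta(\lfloor (d-1)/q\rfloor\log n)$, with absolute constants, and almost every choice of projections attains this order. The proof uses generic parameters, as does the finite witness theorem of Amir, Gortler, Avni, Ravina and Dym. It rests on an entropy inequality, which we call the *collision theorem*.

As corollaries, we find the order of the number of sorts needed for injective sorting-based multiset embeddings, and we show that $O(d\log n)$ sensors locate $n$ sources from unlabeled distances. We also prove that no placement of $o(\log n/\log\log n)$ sensors can do so.

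## 1 Introduction

The *discrete X-ray* of a finite planar set in a given direction records how many of its points lie on each line with that direction. More generally, a linear map $A:\mathbb R^d\to\mathbb R^q$ sends a finite set to a multiset in $\mathbb R^q$. Such data are unlabeled: they do not say which point of one projection corresponds to which point of another.

Rényi [13] and Heppes [8] showed that any $n+1$ X-rays determine an $n$-point set. For arbitrary directions this is sharp, since the two alternating halves of a regular $2n$-gon have the same X-rays in $n$ directions.

Well-chosen directions do far better. Matoušek, Přívětivý and Škovroň [12] defined $F(k)$ as the largest $n$ such that some $k$ directions determine all planar sets of at most $n$ points. They proved
$$2^{\Omega(k/\log k)}\le F(k)\le O(1.82^k),$$
which left open whether $F$ grows exponentially.

In higher dimensions the same question arises for sorting-based multiset embeddings [3, 5]. Dym, Wellershoff, Tsoukanis, Freeman and Balan [6] showed that $(d-1)n+1$ one-dimensional projections suffice and that $\Omega(d\log n)$ are necessary.

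A related result is the *finite witness theorem* of Amir, Gortler, Avni, Ravina and Dym [1]. It says that a few generic members of an analytic family of tests detect everything that the whole family detects. Applied directly to $n$-point multisets, it gives $2nd+1$ projections, because each witness is only credited with removing one dimension.

We apply its elementary countable case to the set of algebraic relations that the projections might satisfy. A generic choice satisfies only those relations that hold identically, so its parameters can be treated as independent infinitesimals. We then show that each witness accounts for a fixed amount of the *entropy* of a counterexample, and this entropy is only logarithmic in $n$.

### 1.1 Problem Statement

For a set $\Omega$, let $\mathcal M_{\le n}(\Omega)$ be the collection of signed measures $\sum_{j=1}^n w_j\delta_{x_j}$ with $w_j\in\mathbb R$ and $x_j\in\Omega$. It contains all sets and multisets of at most $n$ points. For a map $g$ on $\Omega$, write $g_*\mu=\sum_j w_j\delta_{g(x_j)}$.

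We say that $g_1,\dots,g_k$ *determine* a class of measures if $\mu\mapsto((g_1)_*\mu,\dots,(g_k)_*\mu)$ is injective on that class. Let $k(n,d,q)$ be the least number of linear maps $\mathbb R^d\to\mathbb R^q$ that determine all sets of at most $n$ points.

**Main Questions:** (a) What is the order of $k(n,d,q)$? (b) Do random projections attain it?

## 2 Main Results

Throughout, put
$$\rho=\left\lfloor\frac{d-1}{q}\right\rfloor .$$
For all $n\ge2$ and $1\le q<d$, we prove
$$\rho\log_2 n\;<\;k(n,d,q)\;\le\;2^{14}\rho\log_2(2n)+1. \tag{1}$$
The upper bound is the new part. It holds for almost every choice of projections, and for signed measures as well as sets (Theorem 3.1). We have not optimized the constant.

| | Planar X-rays | $\mathbb R^d\to\mathbb R$ |
|---|---|---|
| Best earlier upper bound we know of | $O(\log n\log\log n)$ [12] | $(d-1)n+1$ [6] |
| This paper | $O(\log n)$ | $O(d\log n)$ |
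| Lower bound | $\Omega(\log n)$ | $\Omega(d\log n)$ |

**Table 1.** The number of projections needed to determine every $n$-point set.

The logarithmic dependence on $n$ persists for every point-separating analytic family of finite rank (Theorem 3.3). This includes polynomial projections and distances to points of an analytic surface.

**Negative results.** The lower bound in (1) comes from the classical cube construction. For distance measurements we give a different construction, based on permutations. It defeats any $k$ sensors using sets of $(k+1)!/2$ points (Proposition 4.2).

**Implications.** (a) We obtain $F(k)=2^{\Theta(k)}$. (b) An injective sorting-based embedding of $n$-point multisets in $\mathbb R^d$ needs $\Theta(d\log n)$ sorts. (c) In fixed dimension $d\ge2$, locating $n$ sources from unlabeled distances needs $(\log n)^{1+o(1)}$ sensors.

The closest earlier work is [12], from which we take the use of algebraically independent slopes and of a graph whose edges are colored by directions. Matoušek [11] later met a similar $\log\log n$ loss when counting unit distances in typical norms. Alon, Bucić and Sauermann [2] removed that loss using rational independence of the edge vectors. Their argument does not apply directly here, because edges of one color can have many different lengths.

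### 2.1 Notation

Logarithms are to base 2, and "almost every" refers to Lebesgue measure. The standard basis of $\mathbb Q^k$ is $\varepsilon_1,\dots,\varepsilon_k$. A *matching* on a set is a collection of disjoint two-element subsets.

## 3 Injectivity with generic projections

**Theorem 3.1.** *Let $1\le q<d$ and $k>2^{14}\rho\log(2n)$. For almost every $A_1,\dots,A_k\in\mathbb R^{q\times d}$, and in particular whenever their entries are algebraically independent over $\mathbb Q$, the following hold.*

1. *The maps $A_1,\dots,A_k$ determine $\mathcal M_{\le n}(\mathbb R^d)$.*
2. *If $\mu\in\mathcal M_{\le n}(\mathbb R^d)$ is nonnegative, then no other nonnegative Borel measure has the same $k$ projections.*

We use two tools. The first is the analytic case of [1, Theorem A.2]. The $\sigma$-subanalytic sets in its statement include all countable unions of semialgebraic sets, and the $\sigma$-subanalytic functions include semialgebraic and analytic functions.

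**Finite witness theorem [1].** *Let $\mathbb M$ be a $\sigma$-subanalytic set of dimension $D$, and let $\mathbb W\subseteq\mathbb R^b$ be open and connected. Let $G:\mathbb M\times\mathbb W\to\mathbb R$ be $\sigma$-subanalytic, and analytic in its second argument. For almost every $\theta_1,\dots,\theta_{D+1}\in\mathbb W$, every $z\in\mathbb M$ with $G(z;\theta_i)=0$ for all $i$ satisfies $G(z;\cdot)\equiv0$.*

We mainly need the case of countable $\mathbb M$:

> **(W)** Given countably many analytic functions on a connected open set, almost every point is a zero only of those that vanish identically.

This case also follows directly from the fact that a nonzero analytic function has a null zero set.

The second tool is new. It bounds the total number of points that generic projections can merge.

**Theorem 3.2 (Collision theorem, simple version).** *Suppose the entries of $A_1,\dots,A_k\in\mathbb R^{q\times d}$ are algebraically independent over $\mathbb Q$. Then every nonempty finite $S\subset\mathbb R^d$ satisfies*
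$$\sum_{i=1}^k\bigl(|S|-|A_iS|\bigr)\le 2^{13}\rho\,|S|\log|S| .$$

The right-hand side does not depend on $k$, and $S$ may be chosen after the matrices.

*Proof of Theorem 3.1.* Applying (W) to the polynomials with rational coefficients shows that almost every tuple has algebraically independent entries. Fix such a tuple. We claim:

$$\text{no set } S \text{ with } 1\le|S|\le 2n \text{ has } |A_iS|\le|S|/2 \text{ for all } i. \tag{2}$$

Indeed, for such a set Theorem 3.2 would give $k|S|/2\le2^{13}\rho|S|\log(2n)$, contrary to the choice of $k$.

For part 1, suppose that distinct $\mu,\mu'\in\mathcal M_{\le n}(\mathbb R^d)$ have the same projections. Let $S$ be the support of $\mu-\mu'$. The weights of $\mu-\mu'$ sum to zero on each fiber of $A_i$, so no fiber contains exactly one point of $S$. Hence $|A_iS|\le|S|/2$ for all $i$, contradicting (2).

For part 2, put $Z=\bigcap_i A_i^{-1}(A_i\operatorname{supp}\mu)$. Any nonnegative measure $\nu$ with the same projections as $\mu$ is concentrated on $Z$. We have $|A_iZ|\le n$, so by (2) the set $Z$ has no subset of size $2n$. Thus $\mu-\nu$ has fewer than $2n$ atoms, and the argument for part 1 shows that it is zero. ∎

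### 3.1 More on the collision theorem

The parameters need not range over all matrices. The following theorem allows any analytic family of finite rank.

**Theorem 3.3.** *Let $\Omega$ be a set, let $\mathbb W\subseteq\mathbb R^b$ be open and connected, and let*
$$g_\theta(x)=\sum_{j=1}^m a_j(\theta)\varphi_j(x),$$
*where the $a_j:\mathbb W\to\mathbb R$ are analytic and the $\varphi_j:\Omega\to\mathbb R$ are arbitrary. Suppose that any two distinct points of $\Omega$ are separated by some $g_\theta$. Then for almost every $\theta_1,\dots,\theta_k$, every nonempty finite $S\subseteq\Omega$ satisfies*
$$\sum_{i=1}^k\bigl(|S|-|g_{\theta_i}(S)|\bigr)\le2^{12}m^2|S|\log|S|.$$
*In particular, $g_{\theta_1},\dots,g_{\theta_k}$ determine $\mathcal M_{\le n}(\Omega)$ if $k>2^{13}m^2\log(2n)$.*

Theorems 3.2 and 3.3 are proved in Appendix A.

*Proof idea.* Consider planar X-rays with generic slopes $t_1,\dots,t_k$. By (W), the slopes behave like indeterminates, so $\mathbb R$ has a valuation with $v(t_i)=\varepsilon_i$. This valuation organizes the points into two trees, one for each coordinate.

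If two points collide in direction $i$, then $\Delta y=t_i\Delta x$. The levels at which they separate in the two trees therefore differ by $\varepsilon_i$. If collisions are too frequent, a random walk along them reaches very many levels. Yet the largest tree node that the walk visits always contains its starting point, and there are too few such nodes. Higher dimensions follow by induction, passing to the residue field.

## 4 Failure of injectivity with few measurements

The first construction is classical; see [6, 12]. It gives the lower bound in (1).

**Proposition 4.1.** *Let $1\le q<d$. For any $k\ge1$ linear maps $\mathbb R^d\to\mathbb R^q$, there are two disjoint sets of $2^{\lceil k/\rho\rceil-1}$ points with the same projections.*

*Proof.* Split the maps into $h=\lceil k/\rho\rceil$ groups of at most $\rho$ maps. Since $\rho q<d$, the maps in group $l$ have a common nonzero kernel vector $z_l$. Rescale these vectors so that their $2^h$ subset sums are distinct.

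Take the sums over even subsets as one set, and the sums over odd subsets as the other. Adding or removing the index $l$ is a bijection between the two sets that preserves every projection in group $l$. ∎

Distances from a fixed point are not preserved by translations, so they need another construction.

**Proposition 4.2.** *Let $d\ge2$ and $y_1,\dots,y_k\in\mathbb R^d$. There are two disjoint sets of $(k+1)!/2$ points that have the same multiset of distances from each $y_i$.*

*Proof.* We place both sets in a fixed plane, identified with $\mathbb C$. Projecting $y_i$ orthogonally onto this plane changes all squared distances from it by the same constant. If some projections coincide, we replace the repeated ones by new points. So we may assume that the $y_i$ are distinct complex numbers.

For $\zeta_0,\dots,\zeta_k$ on the unit circle and a permutation $\pi$ of $\{0,\dots,k\}$, put
$$x_\pi=\zeta_{\pi(0)}^{-1}\Bigl(1-\sum_{l=1}^k\zeta_{\pi(l)}y_l\Bigr).$$
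These are distinct Laurent polynomials in $\zeta$. The term of total degree $-1$ identifies $\pi(0)$, and the other coefficients then identify $\pi$. Hence the points $x_\pi$ are distinct for almost every $\zeta$. Moreover,
$$|x_\pi-y_i|=\Bigl|1-\sum_{l\ge1,\ l\ne i}\zeta_{\pi(l)}y_l-(\zeta_{\pi(0)}+\zeta_{\pi(i)})y_i\Bigr|$$
is unchanged when $\pi(0)$ and $\pi(i)$ are exchanged. The even and the odd permutations therefore give the required sets. ∎

## 5 Applications: Tomography, Sorting and Source Location

### 5.1 Discrete X-rays

**Corollary 5.1.** *We have $F(k)=2^{\Theta(k)}$. The lower bound can be attained with lattice directions.*

*Proof.* Take $d=2$ and $q=1$. Theorem 3.1 applies whenever $n<2^{k/2^{14}-1}$, and Proposition 4.1 gives $F(k)<2^{k-1}$.

For such an $n$, the tuples that fail to determine $\mathcal M_{\le n}(\mathbb R^2)$ form a semialgebraic set, by the Tarski–Seidenberg theorem. This set is null and hence nowhere dense, so some rational tuple lies outside it. ∎

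### 5.2 Sorting-based embeddings

For $a_1,\dots,a_k\in\mathbb R^d$, Balan, Haghani and Singh [3] embed an $n$-point multiset by
$$\beta(x_1,\dots,x_n)=\bigl(\operatorname{sort}(a_i\cdot x_1,\dots,a_i\cdot x_n)\bigr)_{i=1}^k\in\mathbb R^{nk}.$$

**Corollary 5.2.** *For $n,d\ge2$, the least $k$ for which $\beta$ can be injective on $n$-point multisets is $\Theta(d\log n)$. If $\beta$ is injective, so is its composition with almost every linear map to $\mathbb R^{2nd+1}$.*

*Proof.* A sorted list carries the same information as the projected multiset. The first claim therefore follows from Theorem 3.1 and Proposition 4.1, after padding the two sets in the proposition with common points.

For the second claim, apply the finite witness theorem on $\mathbb M=\mathbb R^{2nd}$ to the function $\theta\cdot(\beta(X)-\beta(Y))$. It is semialgebraic, and linear in $\theta$. ∎

Thus the output dimension $2nd+1$ of [1, 5] can be reached with $O(d\log n)$ sorts.

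### 5.3 Locating sources from unlabeled distances

Suppose a sensor at $y$ reports the push-forward of $\mu$ under $x\mapsto\|x-y\|^2$. For finitely supported $\mu$, this is equivalent to reporting the temperature history at $y$ when $\mu$ diffuses by the heat equation, because distinct exponentials are linearly independent. Related data arise in acoustics. The uniqueness results we know of there use a number of sensors proportional to the number of sources; see, for example, [10].

**Corollary 5.3.** *If $k>2^{14}d\log(2n)$, then almost every $k$ sensors in $\mathbb R^d$ determine $\mathcal M_{\le n}(\mathbb R^d)$. If the sensors are restricted to an analytically parametrized connected curve or surface that lies in no hyperplane, then $O(d^2\log n)$ generic sensors suffice. For $d\ge2$, every placement needs at least $(1-o(1))\log n/\log\log n$ sensors.*

*Proof.* Lift $x$ to $(x,\|x\|^2)\in\mathbb R^{d+1}$. Up to an additive constant, $\|x-y_i\|^2$ is the linear functional $(-2y_i,1)$ applied to the lift.

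For almost every placement, the coordinates of the $y_i$ are algebraically independent. Multiply the functionals by real scalars that are algebraically independent over the field of these coordinates. Their fibers do not change, and Theorem 3.1 now applies with $\rho=d$.

For the second claim, the family $\|x-y(\theta)\|^2$ has the form in Theorem 3.3 with $m=d+2$. It separates any two points, since the sensors' curve or surface is not contained in their bisecting hyperplane. The last claim follows from Proposition 4.2 and Stirling's formula. ∎

## 6 Conclusion

The number of projections needed to determine $n$ points is now known up to an absolute constant for every $d$ and $q$, and generic projections are optimal to this accuracy.

The proof leaves some questions open. It does not identify the base of the exponential in $F(k)$. For sensors in fixed dimension, a factor of $\log\log n$ remains between our bounds. Finally, our results concern exact data and give no estimate of stability under noise.

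## A The collision theorem

The induction behind Theorem 3.2 changes the field and merges points, so we prove a version that allows both. For a map $f$ on a nonempty finite set $P$, define
$$I(f)=\sum_{p\in P}\log\frac{|P|}{|f^{-1}(f(p))|}.$$
This is $|P|$ times the entropy of $f$ at a uniformly random element. It equals $|P|\log|P|$ when $f$ is injective, and $I(g\circ f)\le I(f)$ for every map $g$.

**Theorem A.1 (Collision theorem, full version).** *Let $K$ be a field of characteristic zero and let $d,q\ge1$. Suppose the entries of $A_1,\dots,A_k\in K^{q\times d}$ are algebraically independent over $\mathbb Q$. Let $f:P\to K^d$, and let $M_1,\dots,M_k$ be matchings on $P$ such that*
$$f(p)\ne f(p')\quad\text{and}\quad A_if(p)=A_if(p')\qquad\text{for all }\{p,p'\}\in M_i .$$
*Then*
$$\sum_i|M_i|\le2^{12}\left\lfloor\frac{d-1}{q}\right\rfloor I(f).$$

### A.1 Definitions and background

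**Trees.** A *tree* on $P$ is a family of subsets, called *nodes*, obtained from $P$ by repeatedly partitioning a node into at least two nonempty *children*. The nodes that are not partitioned are *leaves*, and the others are *internal*. Any two nodes are nested or disjoint.

Let $I(\mathcal T)$ be the value of $I$ on the map that sends each element to its leaf in the tree $\mathcal T$. Telescoping along the path from $P$ to each leaf gives
$$I(\mathcal T)=\sum_{u\text{ internal}}\ \sum_{c\text{ child of }u}|c|\log\frac{|u|}{|c|}. \tag{3}$$

**Valuations.** Order $\mathbb Q^k$ lexicographically. A *valuation* on a field $K$ is a map $v:K\to\mathbb Q^k\cup\{\infty\}$ that takes the value $\infty$ exactly at $0$ and satisfies
$$v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min(v(x),v(y)).$$
Its *residue field* is $\{v\ge0\}/\{v>0\}$. We use three standard facts [7, Chapters 2 and 3].

- The exponent of the lexicographically lowest monomial defines a valuation on the fraction field of a ring of polynomials or formal power series over a field.
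- A valuation with values in $\mathbb Q^k$ extends to every larger field, still with values in $\mathbb Q^k$. One takes the Gauss extension along a transcendence basis, and then an extension to the remaining algebraic part.
- In a vanishing sum with a nonzero term, the least valuation of a term is attained at least twice.

**Valuation trees.** For a vector $z$, let $v(z)$ be the least valuation of its coordinates. Given a vector-valued map $g$ on $P$, build a tree starting from $P$ as follows. If $g$ is constant on a node $u$, then $u$ is a leaf. Otherwise, give $u$ the *label*
$$\lambda(u)=\min_{p,p'\in u}v(g(p)-g(p')),$$
and take as its children the classes of the equivalence relation $v(g(p)-g(p'))>\lambda(u)$.

The leaves are the fibers of $g$, so this tree satisfies $I(\mathcal T)=I(g)$. If $g(p)\neq g(p')$, the smallest node containing $p$ and $p'$ has label $v(g(p)-g(p'))$.

### A.2 The two-tree lemma

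The following lemma is the combinatorial core of the paper. Its proof uses the distinction between heavy and light children from [14]. Counting walks according to repeated colors is familiar from work on rainbow cycles, such as [9].

**Lemma A.2.** *Let $\mathcal T_1,\mathcal T_2$ be trees on $P$ whose internal nodes have labels $\lambda_1(u),\lambda_2(u)\in\mathbb Q^k$, respectively. Let $M_1,\dots,M_k$ be matchings on $P$. For a pair $e$, let $u_j(e)$ be the smallest node of $\mathcal T_j$ containing it. Suppose that for every $e\in M_i$ both of these nodes are internal and*
$$\lambda_2(u_2(e))-\lambda_1(u_1(e))=\varepsilon_i .$$
*Then $\sum_i|M_i|\le2^{11}\bigl(I(\mathcal T_1)+I(\mathcal T_2)\bigr)$.*

*Proof.* **Step 1: an auxiliary graph.** For each internal node $u$, choose a largest child, and let $L(u)$ be the union of the other children. Let $s(u)$ be the least $s\in\{1,2,4,\dots\}$ such that
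$$|u|\le2^s|L(u)|.$$

A *flag* is a triple $(j,p,u)$, where $u$ is an internal node of $\mathcal T_j$ and $p\in L(u)$. Its *side* is $j$, its *element* is $p$, and its *owner* is the pair $(j,p)$. Its *weight* is $s(u)$, and its *label* is $\lambda(j,p,u)=\lambda_j(u)$.

A child $c\subseteq L(u)$ satisfies both $|c|\le|u|/2$ and $|c|\le|L(u)|$. By the minimality of $s(u)$, it follows that $\log(|u|/|c|)\ge s(u)/2$. By (3), the total weight of all flags is therefore at most $2(I(\mathcal T_1)+I(\mathcal T_2))$. Writing $V_s$ for the set of flags of weight at least $s$, we get
$$\sum_{s=1,2,4,\dots}s|V_s|\le4\bigl(I(\mathcal T_1)+I(\mathcal T_2)\bigr). \tag{4}$$

The two elements of a pair $e\in M_i$ lie in different children of $u_j(e)$, so we can choose $p_j\in e\cap L(u_j(e))$ for $j=1,2$. Possibly $p_1=p_2$. Join the flags $(1,p_1,u_1(e))$ and $(2,p_2,u_2(e))$ by an edge of *color* $i$. The resulting bipartite graph has $\sum_i|M_i|$ edges and two properties:

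- **(a)** Along an edge of color $i$, the label changes by $\pm\varepsilon_i$.
- **(b)** The edges at all the flags of a given owner have distinct colors, because each $M_i$ is a matching.

Let $E_{s,j}$ be the set of edges inside $V_s$ whose endpoint on side $j$ has weight exactly $s$. These sets cover all the edges. By (4), it suffices to prove
$$|E_{s,j}|\le256\,s|V_s|. \tag{5}$$

Suppose that (5) fails for some $s$ and $j$, and put $D=128s$. Repeatedly delete vertices of degree less than $D$ from the graph $(V_s,E_{s,j})$. This leaves a graph $H$ with minimum degree at least $D$ and with $h>D|V_s|$ edges.

Let $z_0,\dots,z_s$ be the stationary simple random walk on $H$. Its first step is uniform among the $2h$ directed edges, and each later step uses a uniformly random edge at the current vertex. Its law is invariant under time reversal. Denote the colors of its steps by $i_1,\dots,i_s$.

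**Step 2: the walk often hits a short list.** Let $\mathcal L$ be the set of pairs $(o,\lambda_j(u))$, where $u$ is an internal node of $\mathcal T_j$ with $s(u)=s$, and $o\in\{1,2\}\times u$. Then
$$|\mathcal L|\le2\sum_{u}|u|\le2^{s+1}\sum_u|L(u)|\le2^{s+1}|V_s|, \tag{6}$$
where both sums run over these nodes.

Each step of the walk comes from a pair $e$. Associate with that step the node $u_j(e)$, which contains the elements of both its endpoints. Consecutive nodes intersect, so they are nested. The maximal nodes among them are disjoint, and consecutive nodes lie in the same maximal one. Hence a single node $u^*$ among them contains all the others.

The walk visits a flag on side $j$ whose node is $u^*$. By time reversal, with probability at least $1/2$ it does so at a time $t\ge s/2$. Since $u^*$ contains the element of $z_0$,
$$\Pr\bigl[(\operatorname{owner}(z_0),\lambda(z_t))\in\mathcal L\ \text{ for some } t\ge s/2\bigr]\ge\tfrac12. \tag{7}$$

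**Step 3: most walks are good.** Fix an owner $o$ that has flags in $H$, and condition on $\operatorname{owner}(z_0)=o$. Let $N_o$ be the number of its flags in $H$, and let $k_o\ge DN_o$ be the sum of their degrees. By (b), the color $i_1$ is uniform on a set of $k_o$ colors.

Call a color *rare* if the conditional probability that the walk uses it is at most $8s/k_o$. Let $R_o$ be the set of rare colors. The walk uses at most $s$ colors, so at most $k_o/8$ colors are not rare.

Choose $J_o\subseteq R_o$ with $|J_o|<N_o$ and the following property: if the labels of two flags of $o$ in $H$ agree on the coordinates in $J_o$, then they agree on all of $R_o$. To construct it, start with the empty set and add a distinguishing coordinate whenever the property fails. Each addition strictly refines a partition of the $N_o$ flags, so there are fewer than $N_o$ additions (compare [4]).

Call the walk *good* if:

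- $i_1\in R_o$;
- no step has a color in $J_o$;
- the color $i_1$ is used only once.

The first condition fails with probability at most $1/8$. The second fails with probability at most $N_o\cdot8s/k_o\le8s/D$. The third fails with probability at most $s/D$, since each vertex has at most one edge of each color. Summing, and averaging over $o$,
$$\Pr[\text{the walk is not good}]\le\tfrac18+\tfrac9{128}<\tfrac14. \tag{8}$$

**Step 4: an owner and a label almost determine the first step.** Fix an owner $o$ and a vector $\alpha\in\mathbb Q^k$. Consider the good walks that start at a flag of $o$ and have $\lambda(z_t)=\alpha$ for some $t\ge1$.

These walks avoid $J_o$. So by (a), $\lambda(z_0)$ agrees with $\alpha$ on $J_o$. By the choice of $J_o$, the restriction of $\alpha-\lambda(z_0)$ to $R_o$ is then the same vector for all of these walks.

This vector has at most $s$ nonzero coordinates. One of them is $i_1$, because that color is rare and is used exactly once. By (b), the owner and the color $i_1$ determine the first directed edge. So these walks have at most $s$ possible first steps.

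**Step 5: the remaining steps rarely end at a given label.** Fix the first step, a time $1\le t\le s$ and a vector $\alpha$. We claim that, conditionally on the first step,
$$\Pr[\lambda(z_t)=\alpha]\le4^{-(t-1)}. \tag{9}$$

Put $\Delta=\alpha-\lambda(z_1)$. We may assume that $\Delta$ has at most $s$ nonzero coordinates, as otherwise the probability is zero. Call one of the steps $2,\dots,t$ *constrained* if its color lies in the support of $\Delta$ or has already occurred among these steps. Given the past, a step is constrained with probability at most $2s/D=1/64$.

Suppose that $\lambda(z_t)=\alpha$. The unconstrained steps have distinct colors, all outside the support of $\Delta$. By (a), each of these colors must occur again by time $t$, and that later step is constrained. So at least half of the $t-1$ steps are constrained. A union bound over the set of constrained steps gives probability at most $2^{t-1}64^{-(t-1)/2}$, which is (9).

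**Step 6: the contradiction.** By (7) and (8), with probability at least $1/4$ the walk is good and the event in (7) occurs. By Step 4, (6) and (9), this probability is at most
$$|\mathcal L|\cdot\frac{s}{2h}\sum_{t\ge s/2}4^{-(t-1)}\;\le\;2^{s+1}|V_s|\cdot\frac{s}{256\,s|V_s|}\cdot\frac{16}{3}\,2^{-s}\;=\;\frac1{24}.$$
This contradiction proves (5), and hence the lemma. ∎

### A.3 Proof of the collision theorem

*Proof of Theorem A.1.* Fix $q$ and induct on $d$, for all fields and all finite sets $P$ at once. If $d\le q$, each $A_i$ is injective, so the matchings are empty.

Let $d>q$. Split vectors as $x=(x',x'')\in K^{d-q}\times K^q$, and split $f=(f',f'')$ and $A_i=(B_i\mid C_i)$ accordingly. Each $C_i$ is invertible. The entries of the matrices $C_i^{-1}B_i$ are algebraically independent, because together with the entries of the $C_i$ they generate the same field as the entries of the $A_i$, with the same number of generators.

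Adjoin indeterminates $t_1,\dots,t_k$ to $K$, and put $A_i'=-t_i^{-1}C_i^{-1}B_i$. The $t_i$ and the entries of the $A_i'$ are jointly algebraically independent over $\mathbb Q$, and
$$A_ix=0\iff x''=t_iA_i'x'. \tag{10}$$

Let $K_0$ be the field generated by the entries of the $A_i'$. Take the lowest-monomial valuation on $K_0(t_1,\dots,t_k)$, and extend it to a valuation $v$ on $K(t_1,\dots,t_k)$. Then $v(t_i)=\varepsilon_i$, and $v$ vanishes on $K_0\setminus\{0\}$. In particular, $K_0$ embeds in the residue field $\kappa$. So $\kappa$ has characteristic zero, and the entries of the $A_i'$ remain algebraically independent in it.

Let $\mathcal T_1$ and $\mathcal T_2$ be the valuation trees of $f'$ and $f''$. For $e=\{p,p'\}\in M_i$, put $x=f(p)-f(p')$. Since $x\ne0$, equation (10) gives $x'\ne0$. Also $v(A_i'x')\ge v(x')$. We count the cases of equality and strict inequality separately.

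*Pairs with $v(A_i'x')=v(x')$.* For these, (10) gives $x''\neq0$ and $v(x'')-v(x')=\varepsilon_i$. By Lemma A.2, their number is at most
$$2^{11}\bigl(I(f')+I(f'')\bigr)\le2^{12}I(f).$$

*Pairs with $v(A_i'x')>v(x')$.* Group these by the node $u=u_1(e)$. For each internal node $u$ of $\mathcal T_1$, choose $p_u\in u$ and a scalar $c_u$ with $v(c_u)=\lambda_1(u)$. Define
$$f_u:u\to\kappa^{d-q},\qquad f_u(p)=\text{the residue of }\ \frac{f'(p)-f'(p_u)}{c_u}.$$
The fibers of $f_u$ are the children of $u$.

A pair $\{p,p'\}\in M_i$ in the group of $u$ has $v(x')=v(c_u)$ and $v(A_i'x')>v(c_u)$. Hence $f_u(p)\ne f_u(p')$ and $A_i'f_u(p)=A_i'f_u(p')$. By the induction hypothesis over $\kappa$, the group contains at most $2^{12}(\rho-1)I(f_u)$ pairs, where a pair is counted once for each matching in which it occurs. By (3),
$$\sum_uI(f_u)=I(f')\le I(f).$$

The two counts add up to at most $2^{12}\rho\,I(f)$. ∎

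### A.4 Corollaries

*Proof of Theorem 3.2.* Take $P=S$ and let $f$ be the inclusion. A fiber of $A_i$ with $r$ points of $S$ contains $\lfloor r/2\rfloor\ge(r-1)/2$ disjoint pairs. So there is a matching $M_i$ within the fibers of $A_i$ with
$$|S|-|A_iS|\le2|M_i|.$$
Now apply Theorem A.1. ∎

*Proof of Theorem 3.3.* Translate $\mathbb W$ so that it contains $0$. We may replace the $a_j$ by any basis of their span, adjusting the $\varphi_j$ and not increasing $m$. Since $\mathbb W$ is connected, the Taylor series of a basis at $0$ are linearly independent. By Gaussian elimination, we may assume that their lexicographically lowest monomials have distinct exponents $\gamma_1,\dots,\gamma_m\in\mathbb Z^b$.

Let $K_0\subset\mathbb R$ be the countable field generated by all the Taylor coefficients. For each polynomial $Q$ over $K_0$ in $km$ variables, the function
$$(\theta_1,\dots,\theta_k)\mapsto Q\bigl((a_j(\theta_i))_{i,j}\bigr)$$
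is analytic on $\mathbb W^k$. By (W), almost every tuple is a zero only of those functions that vanish identically. Fix such a tuple.

The real numbers $a_j(\theta_i)$ then satisfy exactly the same polynomial relations over $K_0$ as the formal series $a_j(T_i)$, where $T_1,\dots,T_k$ are disjoint blocks of $b$ variables. So the two families generate isomorphic fields. Transport the lowest-monomial valuation through this isomorphism and extend it to $\mathbb R$. We obtain a valuation $v$ with values in $(\mathbb Q^b)^k$, such that $v(a_j(\theta_i))$ equals $\gamma_j$ in block $i$ and zero in the other blocks.

Given $S$, choose matchings $M_i$ within the fibers of $g_{\theta_i}$ with $|S|-|g_{\theta_i}(S)|\le2|M_i|$. For $\{x,y\}\in M_i$, put $\Delta_j=\varphi_j(x)-\varphi_j(y)$. By the separation assumption these numbers are not all zero, while
$$\sum_ja_j(\theta_i)\Delta_j=0.$$
Hence two nonzero terms, with indices $j<l$, have the same valuation. For these indices, $v(\Delta_l)-v(\Delta_j)$ equals $\gamma_j-\gamma_l$ in block $i$ and zero elsewhere. Assign the pair to one such $(j,l)$.

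Fix $(j,l)$, and choose a linear map $\psi:\mathbb Q^b\to\mathbb Q$ with $\psi(\gamma_j-\gamma_l)=1$. Form the valuation trees of $\varphi_j$ and $\varphi_l$ on $S$, and apply $\psi$ to each block of their labels. The pairs assigned to $(j,l)$ now satisfy the hypothesis of Lemma A.2, so there are at most $2^{12}|S|\log|S|$ of them. Summing over $(j,l)$,
$$\sum_i\bigl(|S|-|g_{\theta_i}(S)|\bigr)\le2\binom m2\,2^{12}|S|\log|S|\le2^{12}m^2|S|\log|S|.$$
The statement about $\mathcal M_{\le n}(\Omega)$ follows as in part 1 of Theorem 3.1. ∎
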